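\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Numbers of Cases and Controls Needed to Combine Biomarkers at a Fixed False Positive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biomarker combination intended for screening must achieve a high true positive rate at a small false positive rate $t$. Meisner, Carone, Pepe and Kerr proved that a linear combination fitted for this purpose is consistent under Lipschitz conditions. We show that empirical maximization followed by a maximum-margin refit satisfies finite-sample bounds on both rates for arbitrary biomarker distributions. For any fixed number $p\ge3$ of biomarkers and small tolerances, we also determine up to constants how many cases and how many controls are needed. The factor $\log(1/t)$ that uniform convergence puts in the number of controls can be avoided. In its place, the number of controls depends logarithmically on the precision demanded for the \emph{true} positive rate, and the number of cases on the precision demanded for the \emph{false} positive rate. No method that returns a linear rule can remove these logarithms.

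\medskip\noindent
Biomarker combinations; False positive rate; Neyman--Pearson classification; Sample size; True positive rate.
\end{abstract}

\section{Introduction}

Clinical tests often rest on several biomarkers, merged into a linear score and compared with a threshold. When false alarms are costly, it is natural to fix an acceptable false positive rate (FPR) and to seek the score with the largest true positive rate (TPR). Meisner et al.\ \cite{meisner} proposed maximizing a smoothed empirical TPR under a constraint on the smoothed empirical FPR. Their main theorem says that, almost surely, the FPR of the fitted rule is asymptotically at most the target and its TPR converges to the constrained optimum.

Two questions remain for an investigator planning a study. The first is which biomarkers are covered. The theorem assumes that all normalized linear scores have uniformly Lipschitz distribution and quantile functions, which excludes both discrete and normal biomarkers. The second is how many cases and controls to enroll. This matters most in screening, where the target FPR is so small that few controls ever test positive.

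We address both questions. We construct a linear rule whose FPR and TPR are controlled at every sample size, with no assumption on the two distributions. We then give upper and lower bounds on the required numbers of cases and controls. For a fixed number of biomarkers these bounds agree up to constants, uniformly in the target error rates, the tolerances and the confidence level. The upper bounds improve on those of Vapnik--Chervonenkis (VC) theory by an unbounded factor.

\section{Background}

\subsection{Operating Characteristics of Linear Rules}

Let $\X\in\R^p$ have distribution $F_1$ among cases and $F_0$ among controls. A \emph{linear rule} calls an individual positive when $\btheta^\top\X>\delta$. We allow $\btheta=0$, which gives the two constant rules; otherwise one may rescale so that $\|\btheta\|=1$. The TPR and FPR are the probabilities of a positive call under $F_1$ and $F_0$, and $\FNR=1-\TPR$. For $t\in(0,1)$, put
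\[
R(t)=\sup\{\TPR(\btheta,\delta):\FPR(\btheta,\delta)\le t\},\qquad \beta_t=1-R(t).
\]
This is the benchmark of \cite{meisner}. We write $\ell(x)=\log(e+x)$ and $1/0=\infty$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

\subsection{Guarantees for Biomarker Combinations}

Earlier guarantees are of two kinds. The first is asymptotic and relies on regularity. Huang and Sanda \cite{huangsanda} established cube root asymptotics for the unsmoothed empirical maximizer, and Huang \cite{huang} identified and corrected the second-order bias in its constrained error rate. These results require smooth distributions and a well-separated optimum. Where they apply they give finer information than ours, but they do not give sample sizes valid for all distributions.

The second kind is distribution-free and belongs to Neyman--Pearson classification \cite{cannon,scott,kalan}. Suppose that we require $\FPR\le(1+\varepsilon_0)t$. Additive VC bounds call for about $p/(t\varepsilon_0)^2$ controls. The best bound we know follows from the relative deviation inequality of Li, Long and Srinivasan \cite{lls}, and is of order
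\begin{equation}\label{old}
p\log(1/t)/(t\varepsilon_0^2).
\end{equation}
Kalan and Kpotufe \cite{kalan} found the minimax rate in the number of cases up to logarithms, taking enough controls for uniform convergence. We are not aware of a result identifying the number of controls that is needed. Setting the threshold on held-out controls \cite{tong} bounds the FPR, but does not by itself ensure a TPR near $R(t)$.

For the overall misclassification rate, the need for such logarithms has been studied closely. Bousquet et al.\ \cite{bhmz} showed that the maximum-margin separator avoids them when the classes are separable; see also \cite{hk}. Our refitting step is taken from this work. Optimal bounds without separability, for classifiers that need not be linear, are given in \cite{hlz,mqz}. We also use the counting argument of Clarkson and Shor \cite{cs} for programs with few violated constraints \cite{matousek}, and the sampling lemma of G\"artner and Welzl \cite{gw}. Related counts underlie the sampling-and-discarding bounds of Campi and Garatti \cite{cg}, and bounding a packing number by subsampling is familiar from Haussler \cite{haussler}. The present problem differs in that two unknown error rates, estimated from two samples, must be controlled separately.

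\section{Methodology}

\subsection{Description}

We observe $n_1$ cases and $n_0$ controls. Put $d=p+1$ and identify a rule with $w=(\btheta,-\delta)\in\R^d$. Represent a case by $z=(\X,1)$ and a control by $z=-(\X,1)$. We say that $w$ \emph{violates} an observation if $w^\top z<1$. Every misclassified observation is violated.

A set $T$ of observations is \emph{separable} if some $w$ violates none of its members. The unique such $w$ of least Euclidean norm is denoted by $w(T)$, and is called a \emph{margin rule} of any sample containing $T$. The training observations correctly classified by a linear rule form a separable set $T$: raise the threshold slightly and rescale. We call $w(T)$ the \emph{refit} of that rule. It violates only training observations that the original rule misclassified.

Fix $\alpha\in(0,1)$, and put $u=\log(6/\alpha)$ and $b(m)=m+\sqrt{2mu}+u$. The estimator $\hat w$ is defined in two steps.
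\begin{enumerate}
\item Among linear rules with at most $b(n_0t)$ false positives, keep those with the fewest false negatives. Of these, take one with the fewest false positives. Break ties by a fixed ordering of the index sets of misclassified observations.
\item Let $\hat w$ be the refit of this rule.
\end{enumerate}

\subsection{Finite-Sample and Asymptotic Properties}

Our only standing condition concerns sampling.
\begin{enumerate}
\item[(1)] The controls and the cases are independent random samples from $F_0$ and $F_1$, which are arbitrary distributions on $\R^p$.
\end{enumerate}

\begin{theorem}\label{t1}
Define
\[
\Lambda_0=p\,\ell\Big(\min\Big\{\frac{n_1\beta_t}{p},\frac1t\Big\}\Big)+u,\qquad
\Lambda_1=p\,\ell\Big(\min\Big\{\frac{n_0t}{p},\frac1{\beta_t}\Big\}\Big)+u .
\]
Under condition (1), for all $p,n_0,n_1\ge1$ and $t\in(0,1)$, with probability at least $1-\alpha$,
\begin{itemize}
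\item[(a)] $\FPR(\hat w)\le t+C\big(\sqrt{t\Lambda_0/n_0}+\Lambda_0/n_0\big)$; and
\item[(b)] $\TPR(\hat w)\ge R(t)-C\big(\sqrt{\beta_t\Lambda_1/n_1}+\Lambda_1/n_1\big)$.
\end{itemize}
\end{theorem}

The second entry of each minimum is what VC theory gives. The first entry says that overfitting among controls is limited by the number of missed cases, and overfitting among cases by the number of false positives.

\begin{cor}\label{c1}
Fix $t$. Let $n=n_0+n_1\to\infty$, with $n_1/n_0$ bounded away from $0$ and $\infty$, $p=o(n)$ and $\alpha=n^{-2}$. Put $r_n=\{(p+\log n)/n\}^{1/2}$. Almost surely,
\[
\FPR(\hat w)\le t+O(r_n),\qquad \TPR(\hat w)\ge R(t)-O(r_n).
\]
If $F_0,F_1$ are fixed and $R$ is right-continuous at $t$, then $\TPR(\hat w)\to R(t)$ almost surely. Under the conditions of \cite[Theorem 1]{meisner}, $|\TPR(\hat w)-R(t)|=O(r_n)$ almost surely.
\end{cor}

We turn to study design. Let $\beta,\varepsilon_0,\varepsilon_1\in(0,1]$. Call $(n_0,n_1)$ \emph{adequate} if some procedure, possibly randomized, returns a linear rule satisfying
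\begin{equation}\label{spec}
\FPR\le(1+\varepsilon_0)t,\qquad \TPR\ge R(t)-\varepsilon_1\beta
\end{equation}
with probability at least $1-\alpha$, for every $(F_0,F_1)$ with $\beta_t\le\beta$. The choice $\beta=1$ admits all distributions and makes $\varepsilon_1$ an absolute tolerance. A small $\beta$ describes a study seeking a highly sensitive test. For $\rho\in(0,1]$, define
\[
N_0(\rho)=\frac{p\,\ell(\min\{\rho/\varepsilon_1,\,1/t\})+\log(1/\alpha)}{t\,\varepsilon_0^2},\qquad
N_1(\rho)=\frac{p\,\ell(\min\{\rho/\varepsilon_0,\,1/\beta\})+\log(1/\alpha)}{\beta\,\varepsilon_1^2}.
\]

\begin{theorem}\label{t2}
Put $\rho_y=\max\{\varepsilon_y,1/p\}$ for $y=0,1$. Under condition (1), the following hold.
\begin{itemize}
\item[(a)] If $n_0\ge CN_0(1)$ and $n_1\ge CN_1(1)$, then $(n_0,n_1)$ is adequate.
\item[(b)] Let $p\ge3$, $t\le1/8$, $\alpha\le1/10$ and $\max\{\varepsilon_0t,\varepsilon_1\beta\}\le1/144$. If $(n_0,n_1)$ is adequate, then $n_0\ge cN_0(\rho_0)$ and $n_1\ge cN_1(\rho_1)$.
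\end{itemize}
\end{theorem}

Since $\ell(x)\le\ell(\rho x)+\log(1/\rho)$, we have
\begin{equation}\label{gap}
N_y(\rho_y)\le N_y(1)\le\big(1+\log\min\{p,1/\varepsilon_y\}\big)N_y(\rho_y).
\end{equation}
Thus, for fixed $p$ and throughout the range in (b), the adequate pairs form a quadrant with corner $(N_0(1),N_1(1))$, up to constants. In particular, no number of cases compensates for too few controls. The bounds on $n_0$ also agree uniformly in $p$ if either tolerance is held fixed, or if $\varepsilon_1\le\rho_0^2$, in which case $N_0(1)\le2N_0(\rho_0)$. The symmetric statements hold for $n_1$.

For instance, take $\beta=1$ and fix $\alpha$ and a small TPR tolerance $\varepsilon_1$. The required number of controls is then of exact order $p/(t\varepsilon_0^2)$, which is smaller than (\ref{old}) by the factor $\log(1/t)$. If instead $\varepsilon_1$ decreases, the requirement grows like $\log(1/\varepsilon_1)$ until it reaches (\ref{old}).

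Appendix A proves the upper bounds using four lemmas. Lemma~\ref{l1} collects known facts about margin rules. Lemma~\ref{l2} shows that rules near the empirical ROC frontier can have only a few substantially different sets of false positives, the number being governed by the false negatives. Lemma~\ref{l3} converts this into a deviation bound, and Lemma~\ref{l4} records the classical bound. Appendix B proves Theorem~\ref{t2}(b).

\subsection{Implementation Details}\label{impl}

Theorem~\ref{t2}(a) uses one further step, without which our bounds would contain an iterated logarithm. Retain exactly $n_y=\lceil AN_y(1)\rceil$ observations of class $y$, where $A$ is a large absolute constant, and compute $\hat w$. If $\varepsilon_0\le\varepsilon_1$, continue as follows.
\begin{enumerate}
\item[3.] Put $s=\lfloor\varepsilon_1\beta n_1/4\rfloor$ and $G=\varepsilon_0^{1/2}tn_0$. If some linear rule has at most $2s$ more false negatives than $\hat w$ and at least $G$ fewer false positives, return the refit of the first such rule. Otherwise return $\hat w$.
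\end{enumerate}
If $\varepsilon_0>\varepsilon_1$, exchange the two classes in this step, together with $(t,\varepsilon_0,n_0)$ and $(\beta,\varepsilon_1,n_1)$. If the FPR must not exceed $t$, run the procedure at level $t/(1+\varepsilon_0)$; the benchmark becomes $R\{t/(1+\varepsilon_0)\}$.

Refitting is a convex quadratic program. Steps 1 and 3 search over the linear dichotomies of the sample, of which there are polynomially many for fixed $p$. When an exact search is too costly, one can refit any approximate solution, including the smoothed solution of \cite{meisner}. Lemma~\ref{l3} still applies, with an explicit term for the optimization error.

\section{Examples}

\subsection{A Discrete Biomarker}

Corollary~\ref{c1} fails for the smoothed estimator of \cite{meisner}, which replaces $1(\btheta^\top\X>\delta)$ by $\Phi\{(\btheta^\top\X-\delta)/h\}$, where $\Phi$ is the standard normal distribution function and $h\to0$. Let $p=1$ and $t\le1/2$. Let $X=1$ for every case. For controls, let $X=1$ with probability $3t/2$ and $X=-1$ otherwise. The rule $\theta=1$, $\delta=1-h\Phi^{-1}(0.6)$ has smoothed TPR $0.6$, and its smoothed FPR tends to $0.9t$ almost surely. Every near-maximizer therefore eventually has smoothed TPR above $1/2$. It then calls $X=1$ positive, and its FPR is at least $3t/2$.

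\subsection{Empirical Maximization Without Refitting}

Let $p=3$ and place all cases at $(0,0,1)$. Let the controls be uniform on $M=\lfloor1/(3t)\rfloor$ points of the unit circle in the first two coordinates. If $n_0\le(M\log M)/2$, the number of unobserved points has mean tending to infinity as $t\to0$, and variance at most its mean. So some point is unobserved with probability tending to one. The linear rule calling that point and the cases positive makes no training errors, yet has $\FPR\ge3t$. Here $\beta_t=0$, so by Theorem~\ref{t1} the refitted rule has $\FPR\le2t$ with probability $1-\alpha$ once $n_0\ge Cu/t$.

\subsection{Nonlinear Rules of the Same VC Dimension}

Theorem~\ref{t2}(a) does not extend to arbitrary VC classes. Take a point $x_+$ and $m$ disjoint blocks of $M=\lfloor1/(38t)\rfloor\ge2$ further points. Consider the rules that call positive only $x_+$ and exactly one point of each block. This class has VC dimension $m$. Place all cases at $x_+$. By Lemma~\ref{l5}, a procedure choosing from this class needs $cm\log(1/t)/(t\varepsilon_0^2)$ controls when $\alpha\le1/10$, whatever the TPR tolerance. Similar obstructions for a single error rate appear in \cite{bhmz,hlz}.

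\section{Discussion}

A linear biomarker combination can be fitted at a prescribed FPR with finite-sample guarantees and no regularity conditions. The two sample sizes needed are linked: finer precision for one class raises the number of observations required from the other. The lower bound on the number of controls holds even when $F_1$ is known, so this effect is not caused by estimating the case distribution.

There are limitations. The constants have not been evaluated, so the results give orders of magnitude for study design and not enrollment figures. The optimal bounds use a combinatorial search. Finally, when $p$ grows and both tolerances shrink, the bounds in Theorem~\ref{t2} may differ by the factor in (\ref{gap}), which is at most $1+\log p$. We do not know which bound is sharp in that regime.

\section*{Appendix A: Upper Bounds}

Samples are indexed families, so repeated values count as separate observations. For $x,y\ge0$ we use
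\[
\max\{\ell(x+y),\ell(xy)\}\le\ell(x)+\ell(y),\qquad \ell(x+y)\le\ell(x)+y,\qquad \ell(x)\le1+\sqrt x .
\]
The first lemma is known \cite{cs,matousek,gw}. We include a proof to show that general position is not needed.

\begin{lem}\label{l1}
Let $Z$ be a finite sample.
\begin{itemize}
\item[(a)] Each separable $T\subseteq Z$ has a subset $B$ with $|B|\le d$ and $w(B)=w(T)$. If $Y\supseteq B$ and $w(T)$ violates no member of $Y$, then $w(Y)=w(T)$.
\item[(b)] For $h\ge0$, at most $\{e(1+h/d)\}^d$ margin rules of $Z$ violate at most $h$ members of $Z$.
\item[(c)] Let $T$ be separable. Form $Y$ by keeping its members independently, with probability $q_y>0$ in class $y$. The expected number of class $y$ members of $T$ violated by $w(Y)$ is at most $d(1-q_y)/q_y$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By the Karush--Kuhn--Tucker conditions, $w(T)$ is a nonnegative combination of vectors $z\in T$ with $w(T)^\top z=1$. By Carath\'eodory's theorem for cones, a set $B$ of at most $d$ of them suffices. The same conditions then give $w(B)=w(T)$. Adding constraints that a minimizer satisfies does not change it.

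(b) Keep each member of $Z$ independently with probability $q=d/(d+h)$, obtaining $Y$. By (a), for each rule $w$ being counted, the event that $Y$ is separable with $w(Y)=w$ has probability at least $q^d(1-q)^h\ge\{e(1+h/d)\}^{-d}$. These events are disjoint.

(c) Let $E_z$ be the event that $w(Y\setminus\{z\})$ violates $z$. It is independent of $\{z\in Y\}$. Hence, for $z\in T$ in class $y$,
\[
P\{w(Y)\text{ violates }z\}=P(z\notin Y,E_z)=\frac{1-q_y}{q_y}P(z\in Y,E_z).
\]
If $z\in Y$ and $E_z$ occurs, then $z$ lies in the set $B$ that (a) assigns to $Y$. There are at most $d$ such $z$, and summing proves the claim.
\end{proof}

Write $V_0(w)$ and $V_1(w)$ for the sets of controls and cases in $Z$ that $w$ violates. For integers $k,s\ge0$ and real $\Delta\ge0$, define
\begin{align*}
\kappa&=\min\{|V_0(v)|:v\in\R^d,\ |V_1(v)|\le k+s\},\\
\mathcal A(\Delta)&=\{V_0(w):w\text{ a margin rule of }Z,\ |V_1(w)|\le k,\ |V_0(w)|\le\kappa+\Delta\}.
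\end{align*}
The minimum exists because $v=(0,\dots,0,1)$ violates no case.

\begin{lem}\label{l2}
Put $K=\kappa+\Delta$. Let $M(r)$ be the largest size of a subfamily of $\mathcal A(\Delta)$ whose pairwise symmetric differences all have size greater than $r$. If $r>0$ and $r\ge4\Delta$, then
\[
M(r)\le4\Big\{e\Big(1+\frac{128K}{r}+\frac{16k}{s+d}\Big)\Big\}^d .
\]
\end{lem}

\begin{proof}
Let $w_1,\dots,w_M$ give such a subfamily. Form $Y\subseteq Z$ by keeping controls with probability $q_0=32d/(r+32d)$ and cases with probability $q_1=4d/(s+4d)$, independently. Let $T_i$ be the set of observations not violated by $w_i$, and put $w_i'=w(Y\cap T_i)$. Call $i$ good if
\[
|V_0(w_i')\setminus V_0(w_i)|\le r/8,\qquad |V_1(w_i')\setminus V_1(w_i)|\le s,\qquad |Y\setminus T_i|\le4(q_0K+q_1k).
\]
By Lemma~\ref{l1}(c) and Markov's inequality, each condition fails with probability at most $1/4$. Fix a $Y$ for which at least $M/4$ indices are good.

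For good $i$ we have $|V_1(w_i')|\le k+s$, and so $|V_0(w_i')|\ge\kappa$. Therefore
\[
|V_0(w_i)\mathbin\triangle V_0(w_i')|=|V_0(w_i)|-|V_0(w_i')|+2|V_0(w_i')\setminus V_0(w_i)|\le\Delta+r/4\le r/2 .
\]
It follows that distinct good indices have distinct $w_i'$. Each of these is a margin rule of $Y$. Within $Y$ it can violate only members of $Y\setminus T_i$, of which there are at most $128dK/r+16dk/(s+d)$. Apply Lemma~\ref{l1}(b) to $Y$.
\end{proof}

Let $k_y=k_y(w)$ be the number of class $y$ training observations violated by $w$. Let $\varphi(k)$ be the least number of training false positives among linear rules with at most $k$ training false negatives.

\begin{lem}\label{l3}
Fix an integer $s\ge0$ and $u\ge1$. With probability at least $1-e^{-u}$, every margin rule $w$ of the training sample satisfies
\begin{equation}\label{dev}
n_0\FPR(w)\le k_0+C\big(\sqrt{k_0L}+\sqrt{gH}+H+u\big),
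\end{equation}
where
\[
L=d\,\ell\Big(\frac{k_1}{s+d}\Big)+u,\qquad H=d\,\ell\Big(\frac{k_0+k_1+s}{d}\Big),\qquad g=k_0-\varphi(k_1+2s).
\]
Here $0\le g\le k_0$ and $L\le H+u$. The same statement holds for $n_1\FNR(w)$, with the classes exchanged.
\end{lem}

\begin{proof}
We treat the controls; the argument for the cases is identical. Condition on the cases.

\emph{Symmetrization.} Draw $n_0$ further independent ``ghost'' controls, and let $k_0'(w)$ be the number that $w$ violates. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kaas}. Suppose (\ref{dev}) fails, and take the first of the finitely many margin rules for which it does. For this rule, $k_0'>n_0\FPR(w)-1$ with conditional probability at least $1/2$. Since $H\ge1$, it suffices to show that, with probability at least $1-e^{-u}/2$, all margin rules of the training sample satisfy
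\begin{equation}\label{ghost}
k_0'-k_0\le C\big(\sqrt{k_0L}+\sqrt{gH}+H+u\big).
\end{equation}

Pair each control with a ghost and swap each pair according to an independent random sign $\sigma_j$. This leaves the joint law unchanged. Condition on the pooled sample $Z$ of cases and $2n_0$ controls, so that only the signs are random. Every margin rule of the training sample is a margin rule of $Z$.

For a set $V$ of pooled controls, let $S(V)$ be its number of ghosts minus its number of training controls. Then $S(V)=\sigma^\top a_V$ for fixed vectors satisfying $\|a_V\|^2\le|V|$ and $\|a_V-a_{V'}\|^2\le2|V\mathbin\triangle V'|$.

\emph{Chaining.} We use two standard facts about a finite set of vectors $a$ with $\|a\|^2\le K$ and Euclidean covering numbers $\mathcal N(\cdot)$ \cite[Corollary 13.2 and Theorem 6.10]{blm}. First,
\[
E\max_a|\sigma^\top a|\le\sqrt K+C\int_0^\infty\sqrt{\log\mathcal N(y)}\,dy .
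\]
Second, the maximum exceeds its mean by more than $\sqrt{8Kx}$ with probability at most $e^{-x}$.

Fix $k=i(s+1)$, where $i\ge0$ is an integer. Define $\kappa$ and $\mathcal A(\Delta)$ from $Z$, and put
\[
J=d\,\ell\{k/(s+d)\}+u,\qquad H_k(K)=d\,\ell\{(K+k)/d\}.
\]
From $(e+x)^d\ge e+dx$ we get $J\ge\log(i+2)+u$ and $H_k(K)\ge\log(e+K)$.

Let $K=\kappa+\Delta$. For the class $\mathcal A(\Delta)$ we have $\mathcal N(\sqrt2y)\le M(y^2)$, and $M(y^2)\le1$ for $y^2\ge2K$. For $y\le2\sqrt\Delta$, Lemma~\ref{l1}(b) gives $\log M(y^2)\le2H_k(K)$. For larger $y$, Lemma~\ref{l2} gives $\log M(y^2)\le C\{d\,\ell(K/y^2)+J\}$. Since $\int_0^{\sqrt{2K}}\ell(K/y^2)^{1/2}dy\le C\sqrt K$, with probability at least $1-e^{-x}$,
\begin{equation}\label{chain}
|S(V)|\le C\big\{\sqrt{K(J+x)}+\sqrt{\Delta H_k(K)}\big\}\quad\text{for all }V\in\mathcal A(\Delta).
\end{equation}

For $j\ge0$, apply (\ref{chain}) with
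\[
\Delta_j=2^j(\kappa+1)/H_k(\kappa),\qquad K_j=\kappa+\Delta_j,\qquad x_j=u+j+2\log(i+2)+3 .
\]
Also fix a vector $v$ attaining $\kappa$. By Hoeffding's inequality, $-S\{V_0(v)\}\le\sqrt{2\kappa x_0}$ except with probability $e^{-x_0}$. Summed over $i$ and $j$, these failure probabilities are less than $e^{-u}/2$. Assume that none of the failures occurs.

We have $j\kappa\le2^j(\kappa+1)\le\Delta_jH_k(K_j)$. Also $2^j\le K_jH_k(K_j)$, so $j\le3H_k(K_j)$. Hence $jK_j\le4\Delta_jH_k(K_j)$, and the term $x_j$ can be dropped from (\ref{chain}) after enlarging $C$.

Now let $w$ be a margin rule of $Z$ with $|V_1(w)|\le k$. Write $K=|V_0(w)|$, $\Delta=K-\kappa\ge0$ and $S=S\{V_0(w)\}$. Suppose $K\ge1$, and take the least $j$ with $\Delta_j\ge\Delta$. If $j=0$, then $K_0\le2\kappa+1\le3K$ and $\Delta_0H_k(K_0)\le2(\kappa+1)\le4K$. If $j\ge1$, then $K_j\le2K$ and $\Delta_jH_k(K_j)\le4\Delta H_k(K)$. In both cases, and trivially if $K=0$,
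\begin{equation}\label{peel}
|S|\le C\big\{\sqrt{KJ}+\sqrt{\Delta H_k(K)}\big\}.
\end{equation}

\emph{Return to the training counts.} Let $w$ be a margin rule of the training sample. Choose $i$ so that $k_1\le k\le k_1+s$. We may assume $S=k_0'-k_0>0$. The vector $v$ violates at most $k_1+2s$ cases, so $k_0(v)\ge\varphi(k_1+2s)=k_0-g$. Since $K=2k_0+S$ and $\kappa=2k_0(v)+S\{V_0(v)\}$,
\[
\Delta\le2g+S+C\sqrt{KJ}.
\]
Substitute this into (\ref{peel}) and use $\sqrt{KJ}\le\sqrt{2k_0J}+\sqrt{SJ}$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{self}
S\le C\big\{\sqrt{k_0J}+J+\sqrt{gH_k(K)}+H_k(K)\big\}.
\end{equation}
Next, $H_k(K)\le2H_k(k_0)+d\log\{1+S/(k_0+d)\}$. The last term is at most $dS/(k_0+d)$ and also at most $\sqrt{dS}$. As $g\le k_0$,
\[
\sqrt{gH_k(K)}+H_k(K)\le\sqrt{2gH_k(k_0)}+2H_k(k_0)+2\sqrt{dS}.
\]
The term in $\sqrt{dS}$ is absorbed into the left side of (\ref{self}) at a cost of $Cd\le CJ$. Finally, $J\le2L\le2(H+u)$ and $H_k(k_0)\le H$. This proves (\ref{ghost}).
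\end{proof}

\begin{lem}\label{l4}
Fix $m>0$ and $u\ge1$, and put $\Lambda=d\,\ell(n_0/m)+u$. With probability at least $1-e^{-u}$, every linear rule with $f\le m$ training false positives has $n_0\FPR\le f+C(\sqrt{m\Lambda}+\Lambda)$. The same holds with the classes exchanged.
\end{lem}

\begin{proof}
Halfspaces, and likewise their complements, have VC dimension $d$. We use the following theorem of \cite{lls}. There is an absolute $C_0$ such that, if $\gamma,\nu\in(0,1)$ and $n_0\gamma^2\nu\ge C_0\{d\log(e/\nu)+u\}$, then with probability at least $1-e^{-u}$ the true and empirical probabilities of all sets in a class of VC dimension $d$ satisfy $|P-\hat P|\le\gamma(\nu+P+\hat P)$.

Take $\nu=(m+8C_0\Lambda)/n_0$ and $\gamma^2=2C_0\Lambda/(n_0\nu)\le1/4$. If $\nu<1$, the theorem applies and gives $P-\hat P\le2\gamma(\nu+2\hat P)\le6\gamma\nu$, which is the claim. If $\nu\ge1$ and $n_0\le16C_0\Lambda$, the claim is trivial. Otherwise $m\ge n_0/2$, and we use the theorem with $\nu=1/2$ and $\gamma^2=4C_0\Lambda/n_0$.
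\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix a rule with $\FPR\le t$ and $\FNR\le\beta_t+1/n_1$. By Bernstein's inequality, a binomial variable with mean at most $m$ exceeds $b(m)$ with probability at most $e^{-u}$. Apply this to the two error counts of the fixed rule. With probability at least $1-2e^{-u}$, that rule is eligible in step 1 and
\begin{equation}\label{counts}
k_0(\hat w)\le b(n_0t),\qquad k_1(\hat w)\le b(n_1\beta_t+1).
\end{equation}

In each class, the error count of $\hat w$ is at most its violation count, which is at most the error count of the rule from step 1. By the optimality in step 1, these counts are all equal. Moreover, no linear rule reduces one of them without increasing the other. Thus $g=0$ in Lemma~\ref{l3} with $s=0$, for both classes. Since $H\le d+\sqrt{k_0d}+L$, that lemma gives
\[
n_0\FPR(\hat w)\le k_0+C(\sqrt{k_0L}+L).
\]
By (\ref{counts}) and $b(m)\le2m+2u$, we have $L\le C\{p\,\ell(n_1\beta_t/p)+u\}$. Together with (\ref{counts}), this proves (a) with the first entry of the minimum. Lemma~\ref{l4} with $m=b(n_0t)$ proves it with the second entry.

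Exchanging the classes, and taking $m=b(n_1\beta_t+1)$ in Lemma~\ref{l4}, proves (b). We have used six events, each failing with probability at most $e^{-u}=\alpha/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
The function $x\ell(1/x)$ is bounded on $(0,1]$, and $\Lambda_y\le p+\sqrt{pn}+u$. Both error terms in Theorem~\ref{t1} are therefore $O(r_n)$, and the Borel--Cantelli lemma gives the first claim. Since $\TPR(\hat w)\le R\{t+O(r_n)\}$, the second claim follows.

Under the conditions of \cite{meisner}, the distribution and quantile functions of $\btheta^\top\X$ in each class are Lipschitz, uniformly over $\|\btheta\|=1$. A rule with FPR $t'\in(t,1)$ can then be brought to FPR $t$ by raising its threshold by $O(t'-t)$, which lowers its TPR by $O(t'-t)$. Hence $R(t')\le R(t)+O(t'-t)$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(a)]
Use the procedure of Section~\ref{impl}, with $A\ge3$. Let $D_y$ be the numerator of $N_y(1)$, so that $u\le2D_y$. Put $m_0=n_0t$, $m_1=n_1\beta$ and $\tau_y=\varepsilon_ym_y$. Then $AD_y/\varepsilon_y^2\le m_y\le2AD_y/\varepsilon_y^2$, so
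\begin{equation}\label{scale}
\sqrt{m_yD_y}\le\tau_y/\sqrt A,\qquad D_y\le\varepsilon_y\tau_y/A .
\end{equation}
Let $\zeta$ denote any quantity bounded by $CA^{-1/2}\log A$, with $C$ independent of $A$. On the event (\ref{counts}),
\begin{equation}\label{start}
k_0(\hat w)\le n_0t+\zeta\tau_0,\qquad k_1(\hat w)\le n_1\beta_t+\zeta\tau_1 .
\end{equation}
It suffices to show that the output $w$ satisfies
\begin{equation}\label{goal}
n_0\FPR(w)\le k_0(\hat w)+(\tfrac12+\zeta)\tau_0,\qquad n_1\FNR(w)\le k_1(\hat w)+(\tfrac12+\zeta)\tau_1 .
\end{equation}
The argument is symmetric in the classes, so suppose $\varepsilon_0\le\varepsilon_1$. We use Lemma~\ref{l3} for the controls with the $s$ of step 3, and for the cases with $s=0$. We use Lemma~\ref{l4} for each class with $m=2m_y$. With (\ref{counts}), these make six events, of total failure probability at most $\alpha$.

The counts of $w$ satisfy $k_0\le k_0(\hat w)$ and $k_1\le k_1(\hat w)+\tau_1/2$. Hence $k_y\le2m_y$ for large $A$. Put $D=p\,\ell(1/\varepsilon_0)+\log(1/\alpha)$. Then
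\[
\max\{D_0,D_1\}\le D\le2\varepsilon_0^{-1/2}D_0,\qquad k_0+k_1+s\le10AD/\varepsilon_0^2 .
\]
It follows that $H+u\le CD\log A$ in both uses of Lemma~\ref{l3}.

For the cases, Lemma~\ref{l3} with $g\le k_1$ gives
\[
n_1\FNR(w)-k_1\le C(\sqrt{m_1D}+D)\log A .
\]
Lemma~\ref{l4} gives the same bound with $p\,\ell(1/\beta)+\log(1/\alpha)$ in place of $D$. The smaller of these two quantities is $D_1$. By (\ref{scale}), the difference is at most $\zeta\tau_1$, which proves the second part of (\ref{goal}).

For the controls, if $1/t\le1/\varepsilon_1$, Lemma~\ref{l4} and (\ref{scale}) give $n_0\FPR(w)\le k_0+\zeta\tau_0$. Otherwise $D_0=p\,\ell(1/\varepsilon_1)+\log(1/\alpha)$. Since $s+d\ge\tau_1/4$, we have $k_1/(s+d)\le8/\varepsilon_1$, and so $L\le CD_0$. Also $H+u\le\zeta\tau_0$ and $GH\le Cm_0D_0\log A$. Lemma~\ref{l3} and (\ref{scale}) now yield
\[
n_0\FPR(w)\le k_0+\zeta\tau_0+\zeta\tau_0\sqrt{g/G}.
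\]
If step 3 keeps $\hat w$, then $g<G$, and the last term is at most $\zeta\tau_0$. If step 3 replaces $\hat w$, then $k_0\le k_0(\hat w)-G$ and $g\le2m_0$. The last term is then at most $\zeta\tau_0\varepsilon_0^{-1/4}\le\zeta G$, which is at most $G$ for large $A$. In both cases (\ref{goal}) holds. For a sufficiently large absolute $A$, (\ref{start}) and (\ref{goal}) imply (\ref{spec}).
\end{proof}

\section*{Appendix B: Lower Bounds}

The following lemma is a Fano-type bound for locating one slightly lighter point in each of $m$ blocks.

\begin{lem}\label{l5}
Let $m\ge1$, $M\ge2$, $\varepsilon_0\in(0,1]$, $\alpha\le1/10$ and $\gamma=18\varepsilon_0$, and suppose $Mt(1+\gamma)\le1/2$. Take distinct points $x_*$ and $x_{ji}$, $j\le m$, $i\le M$. For $I\in\{1,\dots,M\}^m$, let $P_I$ put mass $t/m$ on each $x_{jI_j}$, mass $(1+\gamma)t/m$ on every other $x_{ji}$, and the rest on $x_*$.

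Suppose that, for every $I$, a possibly randomized procedure given $n_0$ draws from $P_I$ returns, with probability at least $1-\alpha$, a set that has $P_I$-mass at most $(1+\varepsilon_0)t$ and contains at least $(1-\varepsilon_0/8)m$ of the $x_{ji}$. Then
\[
n_0\ge c\,\frac{m\log M+\log(1/\alpha)}{t\varepsilon_0^2}.
\]
\end{lem}

\begin{proof}
Suppose a successful set contains $h$ of the points $x_{jI_j}$ and $h'$ of the other $x_{ji}$. Then
\[
h+h'\ge(1-\varepsilon_0/8)m,\qquad h+(1+\gamma)h'\le(1+\varepsilon_0)m .
\]
Hence $h'\le m/16$ and $h-h'\ge3m/4$. Let $\hat I_j$ be the least $i$ with $x_{ji}$ in the set, or $1$ if there is none. Success implies the event $\mathcal E$ that $\hat I$ and $I$ agree in at least $3m/4$ coordinates.

Let $Q$ put mass $(1+\gamma)t/m$ on every $x_{ji}$ and the rest on $x_*$. Both $P_I$ and $Q$ give $x_*$ mass at least $1/2$. In either direction, their chi-squared divergence is thus at most $\gamma^2t+2\gamma^2t^2\le2\gamma^2t$, and so is their Kullback--Leibler divergence.

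Let $I$ be uniform. Let $a$ be the probability of $\mathcal E$ when the data come from $P_I$, and $\pi$ its probability when they come from $Q$, independently of $I$. Write $\kl$ for the divergence between Bernoulli laws. By the data processing inequality,
\[
\max\{\kl(a,\pi),\kl(\pi,a)\}\le2n_0\gamma^2t .
\]
We have $a\ge1-\alpha\ge0.9$. Under $Q$, the number of agreements is binomial with parameters $m$ and $1/M$. So $\pi\le1/2$ and, by Chernoff's bound, $\log(1/\pi)\ge m\,\kl(3/4,1/M)\ge cm\log M$. Finally,
\begin{align*}
\kl(a,\pi)&\ge0.9\log(1/\pi)-0.33\ge0.4\log(1/\pi),\\
\kl(\pi,a)&\ge\tfrac12\log(1/\alpha)-\log2\ge0.19\log(1/\alpha).
\end{align*}
Combining these inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(b)]
If $\beta>1/8$, replace $(\beta,\varepsilon_1)$ by $(1/8,8\beta\varepsilon_1)$. This preserves adequacy and the hypotheses, and changes the claimed bounds by bounded factors. So assume $\beta\le1/8$.

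We use only the following consequence of adequacy. Whenever some linear rule has $\FPR\le t$ and $\FNR\le\beta$, the output satisfies
\begin{equation}\label{weak}
\FPR\le(1+\varepsilon_0)t,\qquad\FNR\le(1+\varepsilon_1)\beta
\end{equation}
with probability at least $1-\alpha$. Put $\xi=\min\{\rho_0/\varepsilon_1,1/t\}$, and let $e_1,\dots,e_p$ be the standard basis. We take $F_0=P_I$ as in Lemma~\ref{l5}, with an $F_1$ that does not depend on $I$. The case sample then acts only as external randomization, whatever its size.

\emph{Suppose first that $\xi<76$.} Take $m=p-1$, $M=2$, $x_{j1}=e_j$, $x_{j2}=-e_j$ and $x_*=e_p$. The hypotheses give $Mt(1+\gamma)\le1/2$. Let $F_1$ be the point mass at the origin. The rule $\btheta=\sum_jx_{jI_j}-e_p$, $\delta=-1/2$ has FPR $t$ and FNR $0$.

A linear rule satisfying (\ref{weak}) calls the origin positive. It therefore calls at least one of $\pm e_j$ positive for each $j$. Lemma~\ref{l5} applies, and $m\log M\ge cp\,\ell(\xi)$.

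\emph{Suppose next that $\xi\ge76$.} Take $m=\lfloor(p-1)/2\rfloor$, $M=\lfloor\xi/38\rfloor$, $x_*=0$ and
\[
x_{ji}=\cos(2\pi i/M)\,e_{2j-1}+\sin(2\pi i/M)\,e_{2j}.
\]
Then $M\ge2$ and $Mt(1+\gamma)\le19Mt\le1/2$. Let $F_1$ put mass $\beta/\{m(M-1)\}$ on every $x_{ji}$ and the rest on $e_p$. Among the support points, the rule
\[
\btheta=\sum_jx_{jI_j}+e_p,\qquad\delta=\max\{0,\cos(2\pi/M)\}
\]
calls positive exactly $e_p$ and the $x_{jI_j}$. Its FPR is $t$ and its FNR is $\beta$.

Suppose a rule satisfying (\ref{weak}) calls $U$ of the $x_{ji}$ positive. The bound on its FNR gives $mM-U\le(1+\varepsilon_1)m(M-1)$, so
\[
m-U\le\varepsilon_1m(M-1)<m\rho_0/8\le\max\{m\varepsilon_0/8,\,1/8\}.
\]
Since $m-U$ is an integer, $U\ge(1-\varepsilon_0/8)m$. Lemma~\ref{l5} applies, and again $m\log M\ge cp\,\ell(\xi)$.

In both cases $n_0\ge cN_0(\rho_0)$. On a finite set, the complement of a linear rule coincides with a linear rule. Exchanging $F_0$ and $F_1$ in the two constructions, and complementing all rules, therefore exchanges $(t,\varepsilon_0,n_0)$ with $(\beta,\varepsilon_1,n_1)$ in (\ref{weak}). This gives $n_1\ge cN_1(\rho_1)$.
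\end{proof}

\end{document}
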